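# Worst-Case Revenue of Network Auctions and Generalizations of the Second-Price Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a network, the Vickrey auction always earns the second highest bid. In a network auction, a bidder can also hide the competitors who would hear of the sale through her. We study how much of the guarantee survives on arbitrary networks and bids. We consider one item, a known bound $n$ on the number of agents, and individually rational randomized mechanisms that may leave the item unsold. Incentives and revenue are taken in expectation.

The best fraction of the second highest bid that an incentive compatible mechanism can guarantee is $\Theta(1/\log n)$. If agents cannot overbid, the best fraction of the $k$-th highest bid is $\Theta(1/\log^{(k-1)}n)$ for every fixed $k\ge2$, where $\log^{(j)}$ is the $j$-times iterated logarithm. For fixed small $\varepsilon>0$, we also locate the least $k$ for which a $1-\varepsilon$ fraction of the $k$-th highest bid can be guaranteed. It lies between $\Omega(\log n)$ and $O(\log n\log\log n)$ under incentive compatibility, and between $(1-o(1))\log^*n$ and $(\log^*n)^{2+o(1)}$ without overbidding. False-name-proof mechanisms guarantee no positive fraction once $n\ge 2k-1$.

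## 1 Introduction

In a network auction, the seller knows only her neighbors and relies on the bidders to pass on the news of the sale. Li et al. [8] introduced this model. They showed that VCG can run a deficit, and gave the information diffusion mechanism (IDM), which is incentive compatible (IC) and never loses money. Li, Hao, and Zhao [7] then characterized the deterministic IC mechanisms.

A seller asks for referrals in order to earn more, so revenue is a central concern. Zhang, Zheng, and Zhao [13] and Huang et al. [6] approximate the optimal revenue when values follow known distributions. Zhang et al. [12] give randomized mechanisms for values in $[0,1]$. Chen et al. [2] show that deterministic false-name-proof mechanisms can have arbitrarily poor revenue.

Our starting point is the work of Xiao, Lin, Khoussainov, and Song [11]. Under weak incentive compatibility (WIC), which disregards overbidding [4], they show that small *participation rewards* suffice for an efficient mechanism without deficit, the PVCG. Under IC, their mechanisms IVCG and $\delta$-IVCG improve on the revenue of IDM. They also point out the difficulty of obtaining anything like the classical guarantee [10] that the revenue is at least the second highest bid. Indeed, on a path that starts at the seller and whose agents all bid 1, each of VCG, IDM, PVCG, IVCG, $\delta$-IVCG, and the mechanism of [12] earns nothing.

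We take up this problem for the $k$-th highest bid $b_{(k)}$, for every $k\ge2$. As in the theory of competitive auctions [5], a mechanism has *ratio* $\rho$ if it earns at least $b_{(k)}/\rho$ on every input.

**Contributions.** We use the single-item model of [11], with no prior and no bound on the values. Mechanisms know a bound $n$ on the number of agents. They may randomize and may leave the item unsold. Lemma 1 shows that both of these freedoms are needed.

1. For the second highest bid, the optimal ratio is $\Theta(\log n)$ under both IC and WIC (Theorems 1 and 3).

2. Under WIC, each further rank adds one logarithm. The optimal ratio is $\Theta(\log^{(k-1)}n)$ for every fixed $k\ge2$ (Theorems 1 and 2).

3. Under IC, this improvement disappears. The ratio is $\Omega(\log n/(k\log\log n))$ and $O(\log n/k+\log\log n)$ (Theorems 4 and 5).

4. For fixed $\varepsilon$, an IC mechanism earns $(1-\varepsilon)b_{(k)}$ on every input with $k=O(\log n\log\log n)$, and $k=\Omega(\log n)$ is necessary. Under WIC, $k=(\log^*n)^{2+o(1)}$ suffices (Theorems 4–6).

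5. No false-name-proof (FNP) mechanism has a finite ratio when $n\ge2k-1$, even with randomization (Theorem 7).

Table 1 compares the three requirements.

**Table 1.** Optimal revenue guarantees, for fixed $\varepsilon\in(0,1/4]$ and growing $n$.

| | Ratio, $k=2$ | Ratio, fixed $k\ge3$ | Least $k$ giving $(1-\varepsilon)b_{(k)}$ |
|---|---|---|---|
| WIC | $\Theta(\log n)$ | $\Theta(\log^{(k-1)}n)$ | $(1-o(1))\log^*n$ to $(\log^*n)^{2+o(1)}$ |
| IC | $\Theta(\log n)$ | $\Omega(\frac{\log n}{\log\log n})$ to $O(\log n)$ | $\Omega(\log n)$ to $O(\log n\log\log n)$ |
| FNP | $\infty$ | $\infty$ | none with $2k-1\le n$ |

## 2 The Model and Basic Definitions

A seller $s$ has one item, and there are $n\ge2$ agent identities. Agent $i$ has a private value $v_i\ge0$ and a private set of neighbors. She reports a bid $b_i\ge0$ and a subset $r_i$ of her neighbors. The *spreading graph* has an edge from $s$ to each neighbor of $s$, and from $i$ to each member of $r_i$. An agent is *activated* if she is reachable from $s$. The mechanism sees only the reports of activated agents, and these form the *profile*. We write $b_{(j)}$ for the $j$-th highest bid in the profile, with $b_{(j)}=0$ if there are fewer than $j$ bids. The same convention applies to any set of bids.

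**Definition 1 (Mechanism).** A mechanism is a measurable map that assigns to each activated agent a winning probability $\pi_i$ and an expected payment $m_i\in\mathbb R$, with $\sum_i\pi_i\le1$. The utility of $i$ is $\pi_iv_i-m_i$. The revenue is $\sum_im_i$.

**Definition 2 (Incentives).** A mechanism is *individually rational* (IR) if a truthful agent always has nonnegative utility. It is *IC* if no report gives an agent more utility than the truthful one, whatever the others report. It is *WIC* if this holds for all reports with $b_i\le v_i$.

**Definition 3 (Ratio).** For $2\le k\le n$, a mechanism has *ratio $\rho$ for rank $k$* if its revenue is at least $b_{(k)}/\rho$ on every profile.

A mechanism with a finite ratio is weakly budget balanced. We will often use two consequences of IR.

- A set of agents whose bids are at most $y$ pays at most $y$ in total. In particular, every ratio is at least 1.
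- On a truthful profile, the revenue is at most $\sum_i\pi_iv_i$ minus the utility of any one agent.

Our mechanisms work on all spreading graphs. Our lower bounds use only undirected trees in which the seller has one fixed neighbor.

Logarithms are binary. To iterate them, put $\log^{(0)}n=n$ and $\log^{(j+1)}n=\max\{1,\log\log^{(j)}n\}$. Let $\log^*n$ be the least $j$ with $\log^{(j)}n=1$.

**Lemma 1.** Let $n\ge2k-1$. An IR and WIC mechanism that is deterministic, or that always allocates the item, has no finite ratio for rank $k$.

*Proof.* Suppose the ratio is finite. We first find a tree in which some agent $g$ bids at most 1 and wins with probability 1. If the item is always allocated, take $g$ alone. If the mechanism is deterministic, take $k$ agents bidding 1; the revenue is positive, so someone wins.

Now give $g$ a value $V>1$ and $k-1$ new leaf neighbors of value $V$. By hiding them and making her old bid, she gets utility at least $V-1$. So the truthful revenue is at most 1, while $b_{(k)}=V$ is arbitrary. ∎

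Agent $i$ *dominates* an activated agent $j$ if every path from $s$ to $j$ contains $i$. Let $D_i$ be the set of agents that $i$ dominates, including herself. Domination is the ancestor relation of a tree rooted at $s$, the dominator tree (see [2]). A *branch* of $i$ is a set $D_c$, where $c$ is a child of $i$ in this tree. A *cut* of $i$ is a possibly empty union of her branches.

We also order the activated agents by distance from $s$, breaking ties by identity. The *predecessors* of $i$ are the agents before her in this order.

**Lemma 2.** Suppose that $i$ replaces $r_i$ by a subset.

(a) The activated agents outside $D_i$, the dominators of $i$, and the predecessors of $i$ do not change.

(b) The agents who cease to be activated form a cut of $i$. Every new branch of $i$ is a union of old branches.

*Proof.* Edges leaving $i$ are not used by paths that avoid $i$, by simple paths to $i$, or by shortest paths to agents at most as far from $s$ as $i$. This gives (a).

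For (b), let $D_c$ be an old branch. A simple path from $s$ to a member of $D_c$ stays inside $D_c$ after passing $c$. Hence all of $D_c$ remains activated if $c$ does, and none of it does otherwise. In the first case, $i$ still dominates $c$ and $c$ still dominates $D_c$, so $D_c$ lies in one new branch. ∎

## 3 Offers and Rewards

An agent must be guaranteed whatever she could obtain by hiding her neighbors. The seller can keep such a promise either with probability of winning or with money. We formalize this choice.

**Definition 4 (Offers).** An *offer* $(x,p)$ is a right to buy winning probability $x\ge0$, called its *share*, at unit price $p\ge0$. Each activated agent $i$ receives a family of offers, finitely many with positive share. The indexing of the family and the prices do not depend on her report. Each share is independent of $b_i$ and nondecreasing in $r_i$. An offer is *accepted* if $b_i\ge p$. To *serve* it is to give $i$ winning probability $x$ and charge her $xp$.

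An offer that is not made has share zero. We use two ways of settling offers.

> **The Participation Rule.** Each accepted offer is either served or replaced by the reward $x(b_i-p)$. The choice may depend on the whole profile.

> **The Threshold Rule.** Each offer has a threshold $\tau$ that is independent of $b_i$ and nondecreasing in $r_i$. It is served if $b_i\ge\max\{p,\tau\}$. Otherwise $i$ receives the reward $x(\tau-p)^+$, where $y^+=\max\{y,0\}$.

The first rule abstracts the participation rewards of [11]. The second applies the payments characterized in [7] to each offer. Financing a reward from a later sale is the idea of $\delta$-IVCG [11], and it also appears in online sales with cancellations [1, 3].

**Lemma 3.** Suppose the served shares always sum to at most 1. Then the participation rule gives an IR and WIC mechanism, and the threshold rule gives an IR and IC mechanism.

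*Proof.* Consider one offer. Let $x,\tau$ be its parameters under the truthful report, and $x'\le x$, $\tau'\le\tau$ those under a misreport.

Under the participation rule, the truth yields $x(v_i-p)^+$. A report with $b_i\le v_i$ yields at most $x'(v_i-p)^+$.

Under the threshold rule, the truth yields $x\max\{v_i-p,\tau-p,0\}$. Any report yields $x'(v_i-p)$ or $x'(\tau'-p)^+$. Summing over the offers proves both claims. ∎

The *gross revenue* $\Gamma$ is the sum of $xp$ over served offers. The revenue is $\Gamma$ minus the rewards.

**Remark.** In all our mechanisms the rewards total at most $\Gamma$. We can therefore charge the realized winner her average unit price, and give each agent the fraction (her reward)$/\Gamma$ of this payment. Expected payments do not change. Then neither the seller nor a truthful agent loses in any realization.

## 4 Weak Incentive Compatibility

We begin with the lower bound. To charge an agent more after she reveals a new branch, the seller must raise her winning probability. This can happen only a bounded number of times, and the argument can be nested.

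**Theorem 1.** For $2\le k\le n$, every IR and WIC mechanism has ratio at least $\log^{(k-1)}n/(36k)$ for rank $k$.

*Proof.* Fix the mechanism and an integer $q\ge2$. Define
$$B_1=2^q,\quad N_1=1,\quad A_j=qB_j,\quad B_{j+1}=B_jA_j^{A_j},\quad N_{j+1}=1+A_jN_j.$$

*Claim.* Take any tree with bids, a node $u$ of it, a number $\sigma>0$, and $N_j$ unused identities, one of them designated as a root. We can attach to $u$ a new subtree with this root, using only these identities, such that:

- all its bids are at most $\sigma B_j$;
- its $j$-th highest bid $\beta$ is at least $\sigma$;
- in the resulting truthful profile, its agents pay at most $3j\beta/q$ in total.

For $j=1$ we use the standard single-buyer argument. Attach one agent. Let $\pi_t,m_t,U_t$ be her winning probability, payment, and utility when her value is $v_t=\sigma2^t$, for $1\le t\le q$. WIC gives
$$U_{t+1}\ge\pi_tv_{t+1}-m_t=2U_t+m_t.$$
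Suppose $m_t>2v_t/q$ for every $t$. Then $U_{t+1}/v_{t+1}>U_t/v_t+1/q$. Since $U_1\ge0$, we get $\pi_q=(U_q+m_q)/v_q>1$, which is impossible. So one of these values proves the claim.

Assume the claim for $j$. Attach the designated root $g$ to $u$, and proceed in rounds $t=1,\dots,A_j$. In round $t$, put $\sigma_t=\sigma A_j^t$ and set the value of $g$ to $v_t=\sigma_tB_j$. Then apply the claim for $j$ at node $g$ with scale $\sigma_t$. It adds a subtree $T_t$ whose $j$-th highest bid is some $\beta_t\ge\sigma_t$. Let $\pi_t,m_t$ be the outcome of $g$ at the end of this round.

The bids in $T_1,\dots,T_{t-1}$ are at most $\sigma_t/q$, so these subtrees pay at most $\beta_t/q$. The $(j+1)$-th highest bid in the subtree rooted at $g$ is $\beta_t$. If $m_t\le2\beta_t/q$, this subtree pays at most $3(j+1)\beta_t/q$. It also satisfies the bounds on size and bids, so we are done.

Suppose instead that $m_t>2\beta_t/q$ in every round. For $t\ge2$, agent $g$ can recreate round $t-1$ by hiding $T_t$ and bidding $v_{t-1}=\sigma_t/q$. Since $m_{t-1}\le v_{t-1}$, WIC gives
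$$(\pi_t-\pi_{t-1})v_t\ge m_t-m_{t-1}>\sigma_t/q.$$
For $t=1$ the same holds by IR, with $\pi_0=m_0=0$. So $\pi_t-\pi_{t-1}>1/A_j$ in each of the $A_j$ rounds, which is impossible. The claim follows.

Apply the claim with $j=k$ at the seller. If $n\ge N_k$, the ratio is at least $q/(3k)$.

It remains to bound $N_k$. We have $A_1\ge8$ and $A_{j+1}=A_j^{A_j+1}$. By induction, $N_{j+1}\le A_j^2<A_{j+1}$. Moreover, $A_1^3\le2^{6q}$ and $A_{j+1}^3\le2^{A_j^3}$. Thus $n\ge N_k$ whenever $\log^{(k-1)}n\ge6q$. If $\log^{(k-1)}n\ge12$, take $q=\lfloor\log^{(k-1)}n/6\rfloor$. Otherwise the stated bound is below 1. ∎

The matching mechanism uses a dichotomy. If $b_{(j-1)}$ is far above $b_{(j)}$, a small share sold at a high price already earns about $b_{(j)}$. Otherwise $b_{(j)}$ can be guessed from $b_{(j-1)}$ by trying few powers of two. For $2\le j\le k$, put
$$R_1=2n^2,\qquad \ell_j=\log R_{j-1}+2,\qquad R_j=32k^2\ell_j.$$

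> **The Ladder Mechanism for rank $k$.** Agent $i$ receives the following offers.
>
> - *Type 1.* For each other activated agent $l$, the offer $(1/R_1,\,R_1b_l)$.
> - *Type $j$, for $2\le j\le k$.* Let $G$ be the $(j-1)$-th highest bid of her predecessors. She is offered $(1/R_j,\,p)$ for each $p\in\{2^t:t\in\mathbb Z\}$ such that $p\ge G/(2R_{j-1})$ and exactly $j-1$ of her predecessors bid at least $p$.
>
> Use the participation rule. Serve every accepted offer of type 1. Serve an accepted offer of type $j\ge2$ exactly when $b_i\ge b_{(j)}/R_j$.

By Lemma 2(a), these offers satisfy Definition 4.

**Lemma 4.** Let $j\ge2$. Each agent has at most $\ell_j$ offers of type $j$. For $0<y\le y'$, the agents with bids in $[y,y']$ together accept at most $j\ell_j+\log(y'/y)$ offers of type $j$.

*Proof.* An agent's prices of type $j$ lie in $[G/(2R_{j-1}),G]$, which gives the first statement. So the first $j-1$ agents with bids in $[y,y']$ accept at most $(j-1)\ell_j$ offers.

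Each later such agent has $G\ge y$. She therefore accepts only prices in $[y/(2R_{j-1}),y']$, and this interval contains at most $\ell_j+\log(y'/y)$ powers of two. A price $p$ can be accepted only by the $j$-th agent in the order who bids at least $p$. ∎

**Theorem 2.** The ladder mechanism is IR and WIC. Its ratio for rank $k$ is at most $4R_k\le2^{11}k^3\log^{(k-1)}n$.

*Proof.* If $b_{(j)}=0$ for some $j\ge2$, no offer of type $j$ is accepted. We may ignore such types.

*Feasibility.* The offers of type 1 have total share at most $n^2/R_1=1/2$. For $j\ge2$, at most $j-1$ agents bid more than $b_{(j)}$. By Lemma 4, the served share of type $j$ is at most
$$\frac{2k\ell_j+\log R_j}{R_j}\le\frac1{16k}+\frac1{\sqrt{R_j}}\le\frac3{16k}.$$
So the total is below 1, and Lemma 3 applies.

*Gross revenue.* We show by induction that
$$\Gamma\ge b_{(j)}/(2R_j)\qquad(2\le j\le k).\tag{1}$$
First let $b_{(j-1)}\ge R_{j-1}b_{(j)}$. If $j=2$, the highest bidder accepts the offer $(1/R_1,R_1b_{(2)})$, so $\Gamma\ge b_{(2)}$. If $j>2$, the induction hypothesis gives $\Gamma\ge b_{(j)}/2$.

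Now let $b_{(j-1)}<R_{j-1}b_{(j)}$. Let $p$ be the largest power of two not exceeding $b_{(j)}$. The $j$-th agent who bids at least $p$ has $G\le b_{(j-1)}<2R_{j-1}p$, so she is offered $(1/R_j,p)$. This offer is served because $p>b_{(j)}/2$. This proves (1).

*Rewards.* Offers of type $j$ are replaced by rewards only for bids below $b_{(j)}/R_j$. Cover these bids by the intervals $[y/2,y]$ with $y=2^{-t}b_{(j)}/R_j$ and $t\ge0$. By Lemma 4, each interval accounts for at most $2k\ell_j$ offers, each costing at most $y/R_j$. So type $j$ costs at most
$$\frac{4k\ell_jb_{(j)}}{R_j^2}=\frac{b_{(j)}}{8kR_j}\le\frac{\Gamma}{4k}.$$
The revenue is therefore at least $3\Gamma/4\ge b_{(k)}/(4R_k)$.

Finally, $R_j\le512k^3\log^{(j-1)}n$ for $2\le j\le k$. This holds for $j=2$ because $R_2\le160k^2\log n$. If it holds for $j$, then $R_{j+1}\le32k^2(12+3\log k)\log^{(j)}n\le512k^3\log^{(j)}n$. ∎

**Corollary 1.** For every fixed $k\ge2$, the optimal ratio of IR and WIC mechanisms is $\Theta(\log^{(k-1)}n)$. A ratio bounded by a constant requires $k\ge(1-o(1))\log^*n$.

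The second statement holds because $\log^{(k-1)}n=O(k)$ implies $\log^*n\le k+\log^*k+O(1)$.

## 5 Incentive Compatibility

For the second highest bid, overbidding costs only a constant factor.

**Theorem 3.** The optimal ratio of IR and IC mechanisms for rank 2 is $\Theta(\log n)$.

*Proof.* The lower bound follows from Theorem 1. For the upper bound, take the ladder offers with $k=2$, so that $R_2=128\ell_2$. Let $V_i$ be the second highest bid among the activated agents other than $i$. It is independent of $b_i$, nondecreasing in $r_i$, and at most $b_{(2)}$. Use the threshold rule, with threshold 0 for type 1 and threshold $V_i/(nR_2)$ for type 2.

If $b_{(2)}=0$, only offers of type 1 are served and no reward is paid. Otherwise, apart from the two highest bidders, an agent with a served offer of type 2 bids in $[b_{(2)}/(nR_2),b_{(2)}]$. By Lemma 4, the served share of type 2 is at most
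$$\frac{4\ell_2+\log n+\log R_2}{R_2}\le\frac5{128}+\frac1{16}<\frac12.$$
So the mechanism is feasible, IR, and IC.

All thresholds are below $b_{(2)}/2$, so the proof of (1) still gives $\Gamma\ge b_{(2)}/(2R_2)$. Each agent's offers of type 2 have total share at most $1/128$. Hence the rewards total at most $b_{(2)}/(128R_2)$, and the ratio is at most $4R_2=O(\log n)$. ∎

For larger ranks, IC and WIC differ sharply. When overbidding is possible, a reward meant for one agent can be claimed by many agents of lower value. The next construction exploits this.

**Theorem 4.** Consider IR and IC mechanisms and ranks $2\le k\le n$.

(a) For all sufficiently large $n$, every ratio $\rho$ satisfies $\rho\log(4\rho)\ge\log n/(128k)$.

(b) For $\varepsilon\in(0,1/4]$ and $n\ge n_0(\varepsilon)$, revenue $(1-\varepsilon)b_{(k)}$ on all profiles requires $k=\Omega(\varepsilon^{-2}\log n)$.

*Proof.* Suppose the revenue is always at least $\alpha b_{(k)}$, where $\alpha>0$. Choose $c>1$ and $\gamma>0$ with
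$$\alpha(1+c)/2\ge1+\gamma(c-1).\tag{2}$$
Let $L,W$ be positive integers with $3LkW\le n$. For $1\le j\le L$, put $u_j=c^{j-1}$, $q_j=c^j$, $p_j=(u_j+q_j)/2$, and $\Delta_j=q_j-p_j$.

We build a random tree. It has hubs $h_1,\dots,h_{L+1}$ of value 0, and $h_1$ is the seller's only neighbor. Stage $j$, for $1\le j\le L$, is constructed as follows, with all random choices independent.

1. Attach to $h_j$ a *main path* of $W$ agents, whose last agent is joined to $h_{j+1}$. Mark a uniformly random agent $z_j$ on it.
2. Attach to $h_j$ another $k-1$ paths, with lengths uniform in $\{1,\dots,W\}$. Mark their last agents.
3. Give the $k$ marked agents values uniform in $[p_j,q_j]$. Give the other agents on these paths the value $u_j$.
4. Toss a fair coin. On tails, reset the value of $z_j$ to $u_j$.

Finally, attach $k$ leaves of value $Q=2c^L$ to $h_{L+1}$. There are at most $3LkW$ agents. All except $h_1$ receive distinct identities uniformly at random.

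Suppose the $j$-th coin shows heads and $z_j$ hides her successor. In the remaining profile, the $k$ marked agents of stage $j$ bid in $[p_j,q_j]$, and everyone else bids at most $u_j$. If these $k$ agents win with total probability $y$, then IR gives $\alpha p_j\le u_j+y(q_j-u_j)$. So $y\ge\gamma$ by (2). The $k$ visible paths at $h_j$ are exchangeable. Hence $z_j$ wins with expected probability at least $\gamma/k$.

Now fix everything except the value $v$ of $z_j$. Let $\pi(v),U(v)$ be her truthful winning probability and utility. Let $\hat\pi(v),\hat U(v)$ be the same quantities when she hides her successor. By Myerson's lemma [9], $\pi$ is nondecreasing and $U(v')-U(v)=\int_v^{v'}\pi$, and likewise for $\hat\pi,\hat U$. Using IR and IC,
$$\int_{p_j}^{q_j}\hat\pi\;\le\;\hat U(q_j)\;\le\;U(q_j)\;\le\;U(u_j)+2\int_{p_j}^{q_j}\pi.$$
Divide by $4\Delta_j$ and take expectations. Writing $\pi_i,U_i$ for outcomes in the full random tree, we get
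$$\mathbb E[\pi_{z_j}\mathbf 1_{\rm heads}]\ge\frac\gamma{4k}-\frac{\mathbb E[U_{z_j}\mathbf 1_{\rm tails}]}{2\Delta_j}.$$

On tails, the profile does not depend on which agent of the main path is $z_j$. So $\mathbb E[U_{z_j}\mathbf 1_{\rm tails}]$ is at most $1/W$ times the expected total utility of that path. The revenue is nonnegative, so the utilities of all agents sum to at most $Q$. Since $2\Delta_j\ge c-1$, summing over $j$ gives
$$\mathbb E\sum_{j=1}^L\pi_{z_j}\ge\frac{L\gamma}{4k}-\frac{2c^L}{W(c-1)}.\tag{3}$$
In both parts we take $W=\lceil\sqrt n\rceil$.

Part (a). We may assume $k,\rho<\log n$, since otherwise the claim is immediate. Take $\alpha=1/\rho$, $c=4\rho$, $\gamma=1/(4\rho)$, and $L=\lfloor\log_cW\rfloor$. Then (2) holds. For large $n$ we have $3LkW\le n$ and $L\ge\log n/(4\log c)$. The left side of (3) is at most 1, and the subtracted term is at most $2/3$. So $L\le32\rho k$, which proves (a).

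Part (b). We may assume $k\le\varepsilon^{-2}\log n$. Take $\alpha=1-\varepsilon$, $c=1+8\varepsilon$, $\gamma=1/4$, and $L=\lfloor\log_cn^{1/4}\rfloor$. Again (2) holds, and $3LkW\le n$ for large $n$. Every $z_j$ has value at most $Q/2$, while the revenue is at least $(1-\varepsilon)Q$. So the left side of (3) is at most $2\varepsilon$. For large $n$, the subtracted term is at most $\varepsilon$. Hence $k\ge L/(48\varepsilon)=\Omega(\varepsilon^{-2}\log n)$. ∎

## 6 Almost Full Revenue

We now match Theorem 4 up to a factor $O(\log\log n)$, for fixed $\varepsilon$. We spread the item over many high bidders, so that the agents on any one chain can secure little of it by hiding.

Fix $\varepsilon\in(0,1/2]$, an integer $J\ge2$, and real numbers $R\ge2$ and $1\le T\le\sqrt k$. Put $\theta_0=T/k$ and $\theta_1=1/T$. Both lie in $[1/k,1]$.

Prices lie on the grid $\{(1+\varepsilon)^t:t\in\mathbb Z\}$. An interval $[a,ay]$ contains at most $\Lambda(y)=1+\log_{1+\varepsilon}y$ grid prices. Let $S_p$ be the set of activated agents bidding at least $p$, and define
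$$\varphi(\nu)=\min\{1,\nu/k\},\qquad w_p=\varphi(|S_p|)-\varphi(|S_{(1+\varepsilon)p}|).$$
Thus $w_p$ is the fraction of the ranks $j\le k$ for which $b_{(j)}$ rounds down to $p$. In particular, $\sum_pw_p\le1$.

**Definition 5 (Sharing).** Let $S$ be a set of $\nu\ge1$ activated agents, and put $T_\nu=T\sqrt{\max\{1,\nu/k\}}$. Draw $z\in S$ and $t\in(0,T_\nu]$ independently and uniformly. List the members of $S$ that dominate $z$, starting from the one nearest the seller. Select the $\lceil t\rceil$-th of them, or select $z$ if the list is too short. Let $\mu_i^0$ be the probability that $i$ is selected and $z=i$. Let $\mu_i^1$ be the probability that $i$ is selected and $z\ne i$.

Clearly $\sum_{i\in S}(\mu_i^0+\mu_i^1)=1$. Suppose $i$ is dominated by $h$ members of $S$, including herself, and dominates $d$ other members. Then
$$\mu_i^0=\frac{(T_\nu-h+1)^+}{\nu T_\nu}\le\frac1\nu,\qquad
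\mu_i^1=\frac{d\min\{1,(T_\nu-h+1)^+\}}{\nu T_\nu}\le\frac1T.\tag{4}$$

**Example.** If no member of $S$ dominates another, each gets $1/\nu$. If $S$ is a path of $k$ agents and $T$ is an integer much smaller than $k$, the first $T$ agents get about $1/T$ each. Each of them then loses her part $\mu^1$ by hiding her successor.

For an activated agent $i$, a grid price $p$, and a cut $C$ of $i$, remove $C$ from the dominator tree and replace the bid of $i$ by $p$. Write $\nu_i(C)$, $w_i(C)$, and $\mu_i^e(C)$ for the resulting values of $|S_p|$, $w_p$, and $\mu_i^e$, where sharing is applied to $S_p$. Note that $w_i(C)\le\varphi(\nu_i(C))$.

Call $C$ *admissible at $p$* if fewer than $J$ activated agents outside $C\cup\{i\}$ bid more than $Rp$. Let $G_i$ be the $J$-th highest bid outside $D_i$.

**Definition 6 (Sharing offers).** For $e\in\{0,1\}$ and each grid price $p\le G_i$, agent $i$ receives an offer of *kind $e$* with price $p$ and share
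$$x_i^e(p)=\max\{w_i(C)\,\mu_i^e(C):C\text{ is admissible at }p\}.$$
The share is zero if $p>G_i$ or no cut is admissible.

These shares do not depend on $b_i$. By Lemma 2, a smaller report $r_i$ leaves $G_i$ unchanged and can only remove candidates from the maximum. So Definition 4 is satisfied.

**Lemma 5.** Fix $p$, an agent $z$, and a cut $C_i$ for each activated agent $i$. Let $I=\{i:z\in C_i\}$. Then
$$\sum_{i\in I\cap S_p}\varphi(\nu_i(C_i))\,\mu_i^0(C_i)\le3\theta_0,\qquad
\sum_{i\in I}\varphi(\nu_i(C_i))\,\mu_i^1(C_i)\le3\theta_1.$$

The second sum includes agents who bid less than $p$. This is what will keep their rewards affordable.

*Proof.* All members of $I$ dominate $z$, so they form a chain.

The members of $I\cap S_p$ have distinct values of $h$ in (4). A term of the first sum is at most $\varphi(\nu)/\nu=1/\max\{\nu,k\}$. It vanishes unless $T_\nu>h-1$, that is, unless $\max\{\nu,k\}>k(h-1)^2/T^2$. So the first sum is at most
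$$\frac1k\Big(1+\int_0^\infty\min\{1,T^2/y^2\}\,dy\Big)=\frac{1+2T}k\le3\theta_0.$$

For the second sum, list $I$ as $i_1,i_2,\dots$ from the seller downward. Let $E_j=(S_p\cap D_{i_j})\setminus(C_{i_j}\cup\{i_j\})$ and $d_j=|E_j|$. If $j'<j$, then $C_{i_{j'}}$ contains the branch of $i_{j'}$ that contains $z$, and this branch contains $D_{i_j}$. So $E_{j'}$ is disjoint from $D_{i_j}$. It follows that the sets $E_j$ are disjoint and that $\nu_{i_j}(C_{i_j})\ge d_1+\dots+d_j$.

The function $g(\nu)=\varphi(\nu)/(\nu T_\nu)$ equals $1/(kT)$ for $\nu\le k$ and $\sqrt k/(T\nu^{3/2})$ for $\nu\ge k$. It is nonincreasing. By (4), the second sum is at most
$$\sum_jd_j\,g(d_1+\dots+d_j)\le\int_0^\infty g=3/T.\qquad∎$$

**Lemma 6.** The sharing offers have the following properties.

(a) The prices offered to $i$ lie in $[G_i/R,G_i]$, and each share of kind $e$ is at most $\theta_e$. For every $y>0$, at most $J$ agents satisfy $b_i\ge y>G_i$.

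(b) For every $p$ and $e$, with $\mu^e$ computed for the actual set $S_p$,
$$\sum_{i\in S_p}x_i^e(p)\le w_p\sum_{i\in S_p}\mu_i^e+9\theta_e.$$

(c) If $b_{(k)}>2b_{(J)}/R$, the accepted offers with price at least $b_{(k)}/(1+\varepsilon)$ have total share at least $1-3J/T$.

*Proof.* Part (a). No cut is admissible if $G_i>Rp$. The bounds on the shares follow from (4) and $\varphi(\nu)/\nu\le1/k$. Among any $J+1$ agents bidding at least $y$, one of greatest depth in the dominator tree dominates none of the others. She has $G_i\ge y$.

Part (b). Let $\nu=|S_p|\ge1$. For $i\in S_p$, choose a maximizing cut $C_i$, or any cut if her share is zero. Abbreviate $\nu_i=\nu_i(C_i)$, $w_i=w_i(C_i)$, and $\mu'_i=\mu_i^e(C_i)$. Put $\sigma_i=|S_p\cap C_i|/\nu=1-\nu_i/\nu$.

The numerators in (4) are nondecreasing in $\nu$ and $d$, and $T_{\nu_i}/T_\nu\ge\sqrt{\nu_i/\nu}$. Hence
$$\mu_i^e\ge(1-\sigma_i)^{3/2}\mu'_i\ge(1-\tfrac32\sigma_i)\mu'_i.\tag{5}$$

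If $\nu\le k$, put $\zeta_i=0$. If $\nu>k$, let $K$ be a set of $k$ highest bidders and put $\zeta_i=|K\cap C_i|/k$. We claim that
$$w_i\le w_p+1/k+\zeta_i\varphi(\nu_i).\tag{6}$$
For $\nu\le k$, both $kw_p$ and $kw_i$ count bids that round down to $p$, and only the bid of $i$ can be new. For $\nu>k$, exactly $k(1-w_p)$ members of $K$ bid at least $(1+\varepsilon)p$. All but at most $k\zeta_i+1$ of them lie outside $C_i\cup\{i\}$. Therefore
$$w_i\le\varphi(\nu_i)-(1-w_p)+\zeta_i+1/k.$$
This gives (6), because $a+a'-1\le aa'$ for $a,a'\in[0,1]$.

Let $\bar w_i=\min\{w_i,w_p+1/k\}$, which is at most $\varphi(\nu_i)$. By (6) and then (5),
$$x_i^e(p)\le\bar w_i\mu'_i+\zeta_i\varphi(\nu_i)\mu'_i\le(w_p+1/k)\mu_i^e+(\tfrac32\sigma_i+\zeta_i)\varphi(\nu_i)\mu'_i.$$
Averaging Lemma 5 over $z\in S_p$ gives $\sum_i\sigma_i\varphi(\nu_i)\mu'_i\le3\theta_e$. Averaging it over $z\in K$ gives the same bound with $\zeta_i$ in place of $\sigma_i$. Since $1/k\le\theta_e$, part (b) follows.

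Part (c). Let $p\ge b_{(k)}/(1+\varepsilon)$ be a grid price with $S_p\neq\emptyset$. Then $Rp\ge b_{(J)}$, so the empty cut is admissible at $p$ for every agent. Also $w_i(\emptyset)\ge w_p$ for $i\in S_p$. By (a), all but at most $J$ members of $S_p$ have $G_i\ge p$. Using (4), the share accepted at price $p$ is at least $w_p(1-J/|S_p|-J/T)$.

If $b_{(j)}$ rounds down to $p$, then $|S_p|\ge j$. Summing over $p$, the accepted share is at least
$$\frac1k\sum_{j=1}^k\Big(1-\frac Jj-\frac JT\Big)\ge1-\frac{2J}{\sqrt k}-\frac JT\ge1-\frac{3J}T.\qquad∎$$

A small copy of a ladder mechanism will pay for the rewards.

> **The Sharing Mechanism.** Take a mechanism from Theorem 2 or Theorem 3 with ratio $\rho_0$ for rank $J$, and multiply its shares by $\varepsilon$. Put $R=4\rho_0/\varepsilon$. Add the sharing offers, with their shares multiplied by $(1-\varepsilon)/Z$. The constant $Z\ge1$ and the settlement of the sharing offers are specified below.

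**Lemma 7.** Suppose that, before scaling, the sharing offers satisfy the following on every profile:

1. the served shares total at most $Z$;
2. the rewards total at most $2Zb_{(J)}/R$;
3. every accepted offer with price at least $b_{(J)}/R$ is served.

Then the sharing mechanism is feasible, its revenue is nonnegative, and it earns at least
$$\frac{(1-\varepsilon)(1-3J/T)}{(1+\varepsilon)Z}\,b_{(k)}.$$

*Proof.* Feasibility follows from condition 1. The ladder part has revenue at least $\varepsilon b_{(J)}/\rho_0=4b_{(J)}/R$. After the scaled rewards of the sharing offers are paid, at least $2b_{(J)}/R$ remains. This suffices if $b_{(k)}\le2b_{(J)}/R$. Otherwise, condition 3 shows that all offers counted in Lemma 6(c) are served. ∎

**Theorem 5.** There are IR and IC mechanisms with the following guarantees.

(a) For every $2\le k\le n$, ratio $O(\log n/k+\log^{(2)}n)$ for rank $k$.

(b) Revenue at least $(1-\varepsilon)b_{(k)}$ on every profile, provided $n\ge n_0(\varepsilon)$ and $k\ge C\varepsilon^{-4}\log n\log\log n$. Here $\varepsilon\in(0,1/2]$ and $C$ is an absolute constant.

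*Proof.* Take $J=2$ and the mechanism of Theorem 3, so $R=O(\log n/\varepsilon)$. Put
$$A=2nR\,\Lambda(R),\qquad B=6R\,\Lambda(A^2R),\qquad Z=1+15\theta_0\Lambda(AR)+15\theta_1\Lambda(BR).$$
As before, $V_i$ is the second highest bid of the other activated agents. Settle the offers of kind $e$ by the threshold rule, with thresholds
$$\tau_i^0=V_i/A,\qquad \tau_i^1=\max\{V_i/A,\ \min\{V_i/B,\ AG_i\}\}.$$
Both are independent of $b_i$ and nondecreasing in $r_i$.

Let $V=b_{(2)}$. If $V=0$, there are no sharing offers, so assume $V>0$. Fix two highest bidders. Every other agent has $V_i=V$. We check the conditions of Lemma 7. Condition 3 holds because all thresholds are at most $V/R$.

*Condition 1.* Call an agent exceptional if she is one of the two highest bidders, or $b_i\ge V/A>G_i$, or $b_i\ge V/B>G_i$. By Lemma 6(a), there are at most six exceptional agents. Their shares total at most $6\Lambda(R)(\theta_0+\theta_1)$.

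Consider any other agent with a served offer. She has $b_i\ge V/A$, and hence $G_i\ge V/A$. So her prices lie in $[V/(AR),V]$, and $\tau_i^1\ge V/B$. If she has a served offer of kind 1, then $b_i\ge V/B$, and hence $G_i\ge V/B$. In that case her prices lie in $[V/(BR),V]$.

Sum Lemma 6(b) over the first range for kind 0 and over the second range for kind 1. Since $\sum_pw_p\le1$, the served shares of these agents total at most $1+9\theta_0\Lambda(AR)+9\theta_1\Lambda(BR)$. Adding the exceptional agents gives at most $Z$.

*Condition 2.* The two highest bidders receive no rewards, because their bids are at least their thresholds. The offers with threshold $V/A$ cost at most $2n\Lambda(R)V/A=V/R$ in total.

Every remaining offer is of kind 1 and has $V/A<\tau_i^1\le V/B$. This forces $G_i>V/A^2$. If its reward is positive, its price therefore satisfies $V/(A^2R)<p<V/R$. At such a price, every admissible cut contains one of the two highest bidders. Apply the second bound of Lemma 5 with each of them as $z$. The shares in question total at most $6\theta_1\le6$ at each price. Their rewards are thus at most $6\Lambda(A^2R)V/B=V/R$.

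So Lemmas 3 and 7 apply. It remains to choose the parameters.

Part (a). For $k<144$, use Theorem 3. Otherwise take $\varepsilon=1/2$ and $T=12$. Then $\Lambda(AR)=O(\log n)$ and $\Lambda(BR)=O(\log^{(2)}n)$. The ratio is at most $6Z=O(\log n/k+\log^{(2)}n)$.

Part (b). Let $\log n\ge1/\varepsilon$. Then $\Lambda(AR)=O(\log n/\varepsilon)$ and $\Lambda(BR)=O(\log\log n/\varepsilon)$. Take $T=\varepsilon^{-2}\log\log n$. If $k\ge\varepsilon^{-4}\log n\log\log n$, then $T\le\sqrt k$ and $Z=1+O(\varepsilon)$. The revenue is at least $(1-O(\varepsilon))b_{(k)}$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

Under WIC, only agents who accept an offer need a reward. The same offers then work at a far smaller rank.

**Theorem 6.** Let $\varepsilon\in(0,1/2]$ and $J=\log^*n+1$. There is an absolute constant $C$ such that, if $k\ge C\varepsilon^{-4}J^2\log^2(J/\varepsilon)$, an IR and WIC mechanism earns at least $(1-\varepsilon)b_{(k)}$ on every profile.

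*Proof.* Use the ladder mechanism for rank $J$. By Theorem 2, $R=O(J^3/\varepsilon)$. Take
$$T=\sqrt k,\qquad Z=1+20J\Lambda(R^2)/\sqrt k,$$
so that $\theta_0=\theta_1=1/\sqrt k$. Let $V=b_{(J)}$; as before we may assume $V>0$. Use the participation rule, and serve an accepted sharing offer exactly when $b_i\ge V/R$. Condition 3 of Lemma 7 is immediate.

Among the agents bidding at least $V/R$, at most $J$ have $G_i<V/R$. Their shares total at most $2J\Lambda(R)/\sqrt k$. The others have prices in $[V/R^2,V]$. By Lemma 6(b), they accept a total share of at most $1+18\Lambda(R^2)/\sqrt k$. This gives condition 1.

Likewise, all but at most $J$ agents with bids in $[y/2,y]$ accept only prices in $[y/(2R),y]$. So the agents with bids in this interval accept a total share of at most $Z$, and their rewards are at most $Zy$. Summing over $y=2^{-t}V/R$ for $t\ge0$ gives condition 2.

Finally, $\Lambda(R^2)=O(\log(J/\varepsilon)/\varepsilon)$. For the stated $k$, both $Z-1$ and $3J/T$ are $O(\varepsilon)$. Apply Lemmas 3 and 7, and rescale $\varepsilon$ by a constant. ∎

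## 7 False-Name Attacks

In a false-name attack, an agent creates replicas under unused identities. She chooses the bids of herself and her replicas, and links them to one another and to any of her true neighbors. She receives their total winning probability and makes their total payment. A mechanism is *FNP* if no such attack is better than truthful reporting.

The IVCG is FNP [11]. The next theorem shows that no mechanism with this property has a revenue guarantee of our kind. It complements the negative result of [2], which concerns deterministic mechanisms.

**Theorem 7.** If $n\ge2k-1$, no IR and FNP mechanism has a finite ratio for rank $k$.

*Proof.* Suppose the ratio is $\rho$, and put $V_t=(2\rho)^t$ for $t\ge1$. In profile $t$, the seller's only neighbor $g$ has $k-1$ leaf neighbors, and all $k$ agents have value $V_t$. The leaves take their identities alternately from two disjoint sets. Let $X_t\in[0,1]$ be the probability that the item is allocated in profile $t$.

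In profile $t+1$, agent $g$ can hide her leaves and reproduce profile $t$ with replicas. She then pays at most $V_t$. So her truthful utility is at least $X_tV_{t+1}-V_t$. Bounding the revenue in profile $t+1$ gives
$$V_{t+1}/\rho\le(X_{t+1}-X_t)V_{t+1}+V_t.$$
Thus $X_{t+1}\ge X_t+1/(2\rho)$ for every $t$, which is impossible. ∎

## 8 Discussions

Xiao et al. [11] found that overbidding decides whether an efficient network auction can avoid a deficit. Our results measure its effect on revenue. Against the second highest bid, it changes the optimal ratio by only a constant factor. However, it raises the rank at which almost full revenue is possible from a polynomial in $\log^*n$ to about $\log n$. The reason is visible in the two settlement rules. A participation reward goes only to an agent who accepts an offer, whereas a threshold reward must also go to agents who could pretend to accept it.

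Two gaps in the dependence on $n$ remain. Under IC with $k\ge3$, our bounds differ by a factor of up to $O(\log\log n)$. Under WIC, the least rank that allows almost full revenue is determined only up to a polynomial in $\log^*n$.
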